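# Optimal protocols for large systems: failure of the 1/T law of dissipation for dilute Brownian gases in one and two dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least work dissipated in driving a small system between two equilibria decays as the inverse of the duration $T$. We determine what happens to this law in the thermodynamic limit. The system is a dilute gas of overdamped Brownian particles whose smooth, repulsive, finite-range pair potential is changed at fixed density. The control is an arbitrary many-body potential. If the initial and final compressibilities $\chi_0$ and $\chi_1$ differ, the least dissipated work per particle is asymptotic to $A/\sqrt T$ in one dimension, with $A$ an explicit function of $\chi_0,\chi_1$, and to $(\sqrt{\chi_1}-\sqrt{\chi_0})^2\ln T/(4\pi T)$ in two. In three or more dimensions it is of order $1/T$. For the same gases in one and two dimensions, and for every duration, we also find the exact rate at which the dissipation diverges when the final equilibrium is to be reached with increasing accuracy.

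---

Much of finite-time thermodynamics rests on one scaling law: a slow transformation of duration $T$ dissipates work in proportion to $1/T$. The best coefficient is the square of a thermodynamic length [1,2], and the law is the starting point of the low-dissipation theory of heat engines [3]. For small overdamped systems it has an exact foundation. Following Schmiedl and Seifert [4], Aurell, Mejía-Monasterio and Muratore-Ginanneschi showed that the least dissipation between two given states is a quadratic optimal transport cost divided by $T$ [5,6]. They also observed that, for states described by mass points, this is the cost of an optimal assignment. The transport distance was later identified with thermodynamic length under full control [7].

It is natural to ask whether the law holds per particle in a macroscopic body. It does at the level of deterministic hydrodynamics [8]. Weiß, Hardt and Rosch argued, however, from fluctuating hydrodynamics that a slow ramp of parameters produces entropy of order $T^{-1/2}$ in one dimension and $T^{-1}\ln T$ in two, because long-wavelength fluctuations fall behind the ramp [9]. Their argument concerns uniform ramps. A controller of the kind allowed in [5] can apply long-range, many-body forces of any strength, and can act on the slow fluctuations directly.

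In this Letter we prove, for dilute repulsive Brownian gases, that no such controller restores the $1/T$ law, and we compute the exact asymptotics of the optimum. The closest mathematical results concern the matching of independent uniform points. There the planar logarithm is due to Ajtai, Komlós and Tusnády [10], and its coefficient was predicted in [11] and proved in [12]. Transport between stationary point processes is studied in [13,14]. Here the points interact, and the final law and its coupling to the initial one must both be optimized. We borrow the linearization of [11,12] and the dyadic coupling of Komlós, Major and Tusnády [15].

*Stochastic thermodynamics of a gas:* Consider $N=L^d$ particles on the torus $\Lambda=(\mathbb R/L\mathbb Z)^d$, with $L$ an integer. Units are such that density, temperature and mobility equal one. The initial and final Hamiltonians and Gibbs states are
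$$H_\alpha=\sum_{i<j}v_\alpha(x_i-x_j),\qquad \pi_\alpha\propto e^{-H_\alpha},\qquad \alpha=0,1 .$$
We assume throughout that each $v_\alpha$ is smooth, even and nonnegative, vanishes beyond a distance $r_0$, and satisfies the diluteness condition
$$b_\alpha:=\int(1-e^{-v_\alpha})\,dx\le \tfrac14 . \tag{1}$$
Let $\chi_\alpha>0$ be the isothermal compressibility of the infinite gas at unit density, and put
$$\kappa=\sqrt{\chi_1}-\sqrt{\chi_0}.$$
The virial expansion gives $\chi_\alpha=1-b_\alpha+O(b_\alpha^2)$, so a change of interaction typically has $\kappa\neq0$.

The gas starts in $\pi_0$. For $0<t<T$ it obeys
$$d\xi_t=-\nabla U(\xi_t,t)\,dt+\sqrt2\,dB_t ,$$
where the protocol $U$ is any smooth function on $\Lambda^N\times[0,T]$. The potential jumps from $H_0$ to $U$ at time $0$, and from $U$ to $H_1$ at time $T$. The work $W$ includes both jumps. With $\rho_t$ the law of $\xi_t$ and $\mathrm K$ the relative entropy,
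$$EW-\Delta F=\Sigma+\mathrm K(\rho_T|\pi_1),\qquad \Sigma=\int_0^T\!\!\int|\nabla U+\nabla\ln\rho_t|^2\rho_t\,dx\,dt .$$
The first term is dissipated during the protocol, and the second in the relaxation that follows it. For a given smooth positive $\rho_T$, the minimum of $\Sigma$ is $W_2^2(\pi_0,\rho_T)/T$, where $W_2$ is the quadratic transport distance [5,6]. The minimizing potential is smooth by [16].

Since the particles are identical, we may forget their labels. For two configurations with equally many points let
$$\mathsf d(X,Y)^2=\min_\sigma\sum_i|X_i-Y_{\sigma(i)}|^2$$
be the assignment cost. For two laws of such configurations define
$$\mathcal W(\mu_0,\mu_1)=\inf_{(X,Y):\,X\sim\mu_0}\Big\{\frac{E\,\mathsf d(X,Y)^2}{T}+\mathrm K(\operatorname{law}Y\,|\,\mu_1)\Big\}. \tag{2}$$
This functional is jointly convex. The least dissipated work per particle is
$$w_L(T):=N^{-1}\inf_U\,(EW-\Delta F)=N^{-1}\mathcal W(\pi_0,\pi_1).$$
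Indeed, forgetting labels cannot increase either term, labelling the matched pairs at random preserves both, and any final law can be approximated by its mollifications. The infimum defining $\mathcal W(\pi_0,\pi_1)$ is attained, by compactness and lower semicontinuity.

Define
$$J(k)=\min_{a>0}\Big\{\frac{(a-\sqrt{\chi_0})^2}{k^2}+\frac12\Big(\frac{a^2}{\chi_1}-1-\ln\frac{a^2}{\chi_1}\Big)\Big\},\qquad A=\frac1\pi\int_0^\infty J(k)\,dk . \tag{3}$$
Here $J(k)$ is the least work for one Gaussian density mode of wave number $k/\sqrt T$, and $a$ is the final standard deviation of that mode. The function $J$ is bounded, nonincreasing and at most $\kappa^2/k^2$. Thus $0<A<\infty$ when $\kappa\ne0$.

**Theorem.** *Let $v_0,v_1$ be as above, with $\chi_0\neq\chi_1$. As $T\to\infty$, uniformly in $L\ge T$,*
$$w_L(T)\sim\frac{A}{\sqrt T}\quad(d=1),\qquad\qquad w_L(T)\sim\frac{\kappa^2}{4\pi}\,\frac{\ln T}{T}\quad(d=2). \tag{4}$$
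*For $d\ge3$, the product $Tw_L(T)$ stays between two positive constants in the same limit.*

The uniformity allows the thermodynamic limit to be taken first. The Theorem also determines the cost of shortcuts to equilibrium [17], at any speed.

**Corollary.** *Make the same assumptions, with $d\le2$.*

*(a) For the minimizer of (2), the fraction of the work dissipated after the protocol has ended tends to $1/2$ if $d=1$ and to $0$ if $d=2$, as $T\to\infty$ with $L\geq 2T$.*

*(b) Let $\Sigma_*(T,\delta)$ be the infimum of $\Sigma/N$ over protocols with $\mathrm K(\rho_T|\pi_1)\le N\delta$. As $\delta\to0$, uniformly in $T>0$ and $L\ge\delta^{-3}$,*
$$\Sigma_*\sim\frac{A^2}{4T\delta}\quad(d=1),\qquad\qquad \Sigma_*\sim\frac{\kappa^2}{4\pi T}\ln\frac1\delta\quad(d=2).$$

We first collect the equilibrium estimates. We then construct protocols attaining (4), and finally show that none does better. The constants $c,C>0$ never depend on $T$, $L$, box sizes or boundary conditions.

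*Equilibrium fluctuations:* Fix one of the two potentials and drop its index. Write $\eta=\eta_X=\sum_i\delta_{X_i}$ and $\eta(\varphi)=\sum_i\varphi(X_i)$.

We use the Mayer expansion for $v\ge0$ in the following form [18]. If a complex activity profile $\zeta(x)$ satisfies $eb\sup|\zeta|<1$, the grand partition function obeys
$$\ln\Xi[\zeta]=\sum_{j\ge1}\frac1{j!}\int u_j(x_1,\dots,x_j)\prod_i\zeta(x_i)\,dx_i,\qquad \int|u_j|\,dx_2\cdots dx_j\le j^{j-2}b^{j-1}. \tag{5}$$
The symmetric function $u_j$ vanishes unless its arguments are connected by steps of length at most $r_0$. By (1), for $|\zeta|\le1.4$ the clusters of order $j$ rooted at a given point have total weight $O(e^{-cj})$.

The infinite-volume density $\varrho(z)$ is analytic and increasing in this range. It equals $z$ times the mean Boltzmann factor of an inserted particle, so $\varrho\geq z(1-b\varrho)$. Hence $\varrho(z_*)=1$ for some $z_*\le4/3$. The compressibility is $\chi=z_*\varrho'(z_*)$.

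Let $Q$ be a cube of side $\ell\le L/2$. Denote by $\nu_Q^{z,\omega}$ the grand canonical measure in $Q$ with activity $z$ near $z_*$ and exterior configuration $\omega$. Since $v\geq0$, the only effect of $\omega$ is to lower the activity within distance $r_0$ of $\partial Q$. We also allow $Q=\Lambda$, in which case $\ell$ and $\operatorname{dist}(x,\partial Q)$ both mean $L$. Let $m(x)$ be the mean density, and put $\tilde\eta=\eta-m$.

**Lemma 1.** *Under $\nu_Q^{z,\omega}$, the covariance of $\eta$ is $m(x)\delta(x-y)+g(x,y)$, where*
$$|m(x)-\varrho(z)|+\Big|m(x)+\!\int\! g(x,y)dy-z\varrho'(z)\Big|\le Ce^{-c\operatorname{dist}(x,\partial Q)},\qquad \int|g(x,y)|e^{c|x-y|}dy\le C. \tag{6}$$
*For complex $\varphi$ with $\|\varphi\|_\infty\le c$,*
$$\ln Ee^{\tilde\eta(\varphi)}=\tfrac12E\,\tilde\eta(\varphi)^2+O\Big(\int|\varphi|^3\Big). \tag{7}$$
*Let $Q^\circ$ be the set of points farther than $r_0+\sqrt d$ from $\partial Q$. For every real $\varphi$,*
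$$|Ee^{i\eta(\varphi)}|\le\exp\Big(-c\int_{Q^\circ}(1-\cos\varphi)\Big). \tag{8}$$
*The last bound persists if the activity is multiplied by a function uniformly close to one.*

*Proof.* The functions $m$ and $g$ are obtained from (5) by fixing one or two points of a cluster. Clusters that reach a distance $s$ from the root have order at least $s/r_0$, and so have total weight $O(e^{-cs})$. This gives (6). For (7), replace $\zeta$ by $\zeta e^\varphi$, expand $\exp\sum_i\varphi(x_i)$ to second order, and use $|\sum_i\varphi(x_i)|^3\le j^2\sum_i|\varphi(x_i)|^3$.

For (8) we use the conditioning argument of Dobrushin and Tirozzi [19]. Cover $Q^\circ$ by unit cubes. Split them into boundedly many families, each with mutual distances larger than $2r_0$. One family carries a fixed fraction of the integral in (8). Given the configuration outside this family, its cubes are independent.

Suppose the collar of width $r_0$ around one such cube $q$ is empty. Then $q$ is empty with probability at least $c$, and it holds exactly one point, located at $x$, with probability density at least $c$. Write the squared modulus of its characteristic function as a double integral over two independent copies. Keeping only these two cases bounds the modulus by $1-c\int_q(1-\cos\varphi)$. Each collar is empty with probability at least $c$, whatever happens outside it. Averaging over the disjoint collars one at a time proves (8). ∎

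Constant $\varphi$ in (8) shows that $\chi>0$. If $\varphi$ is a fixed bounded function dilated to the size of $Q$, then (6) gives
$$E\tilde\eta(\varphi)^2=\chi\int\varphi^2+o(|Q|)\qquad\text{as }\ell\to\infty,\ z\to z_*.$$
By (7), the variables $|Q|^{-1/2}\tilde\eta(\varphi)$ for finitely many such functions are then asymptotically jointly Gaussian.

Call a particle number $n$ *typical* if $|n-|Q||\le|Q|^{2/3}$. Let $\mu_Q^{n,\omega}$ be the canonical measure, that is, $\nu_Q^{z,\omega}$ conditioned on having $n$ points. For typical $n$ and large $\ell$, (6) provides an activity
$$z'=z_*+O\big(|n-|Q||/|Q|+1/\ell\big)$$
at which the mean particle number is exactly $n$. Under $\mu_Q^{n,\omega}$, the symbols $m$ and $\tilde\eta$ refer to the grand canonical mean density at $z'$.

**Lemma 2.** *The following statements hold for large $\ell$, uniformly in $\omega$ and in typical $n$.*

*(i) Split $Q$ into a fixed number of equal cubes $Q_a$, with particle numbers $n_a$. As $\ell\to\infty$ and $z\to z_*$, uniformly in the integers $k_a$,*
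$$\nu_Q^{z,\omega}(n_a=k_a\ \forall a)\prod_a\sqrt{2\pi\chi|Q_a|}=\exp\Big(-\sum_a\frac{(k_a-En_a)^2}{2\chi|Q_a|}\Big)+o(1).$$

*(ii) Under both $\nu_Q^{z,\omega}$ and $\mu_Q^{n,\omega}$, for every $q<\infty$,*
$$\big(E|\tilde\eta(\varphi)|^q\big)^{1/q}\le C_q(\|\varphi\|_2+\|\varphi\|_\infty). \tag{9}$$
*For functions of zero integral, the Gaussian limit above also holds under $\mu_Q^{n,\omega}$.*

*(iii) If $d\le2$ and $|z-z_*|\le1/\ell$, the probability of having $n$ points satisfies*
$$c\,e^{-C(n-|Q|)^2/|Q|}\le|Q|^{1/2}\,\nu_Q^{z,\omega}(n)\le C. \tag{10}$$
*For atypical $n$ the upper bound still holds, and $\nu_Q^{z,\omega}(n)\ge e^{-C(|Q|+n^2)}$.*

*Proof.* For (i), apply Fourier inversion with $\varphi=\sum_at_a1_{Q_a}$ and rescale $t$ by $|Q|^{-1/2}$. The integrand converges by (7) and is dominated by (8). Inverting in the total number alone, with an additional test function in the exponent, gives the conditional Gaussian limit in (ii). Zero integral makes that test function asymptotically independent of the total number.

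Inversion and (8) also bound the probability of any given total by $C|Q|^{-1/2}$. This remains true for the measure $\nu_\varphi$ whose activity is multiplied by $e^\varphi$, for small real $\varphi$. At activity $z'$, part (i) gives $\nu(n)\ge c|Q|^{-1/2}$. Therefore
$$E_\mu e^{\tilde\eta(\varphi)}=E_\nu e^{\tilde\eta(\varphi)}\,\frac{\nu_\varphi(n)}{\nu(n)}\le Ce^{C\|\varphi\|_2^2}.$$
Applying this to $\pm c\varphi/(\|\varphi\|_2+\|\varphi\|_\infty)$ gives (9) under $\mu$. Under $\nu$ it follows directly from (7).

For (iii), put $t=\ln(z/z')$. Then
$$\nu^z(n)=\nu^{z'}(n)\big/E_{z'}e^{t\tilde\eta(1)}\ge c|Q|^{-1/2}e^{-Ct^2|Q|}.$$
This gives (10), because $|Q|/\ell^2\le1$ for $d\le2$. The last bound follows by placing all $n$ points in $Q^\circ$, where their energy is at most $n^2\|v\|_\infty$. ∎

We write $\nu_\alpha$ for the grand canonical measure on $\Lambda$ with mean density exactly one. Its activity differs from the infinite-volume one by $O(e^{-cL})$. We have $\pi_\alpha=\nu_\alpha(\,\cdot\,|N)$ and $\nu_\alpha(N)\asymp N^{-1/2}$.

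We shall turn (9) into uniform bounds by Sobolev's inequality, valid for $q>d$ on any cube $B$ of side at least one:
$$\sup_B|F|^q\le C_q\int_B(|F|^q+|\nabla F|^q). \tag{11}$$
Since $q$ is arbitrary, taking a supremum over a cube of side $\ell$ costs only a factor $\ell^\gamma$, for any $\gamma>0$. The exceptional event has probability smaller than every power of $1/\ell$.

*Protocols that conserve box populations:* Let $d\le2$, and tile $\Lambda$ by boxes $B$ of side $\ell\ll L$. We leave the fluctuations at scales above $\ell$ untouched, by requiring each box to end with the particle number it started with. Put
$$\mathcal W_B(n)=\sup_{\omega,\omega'}\mathcal W\big(\mu_{0,B}^{n,\omega},\mu_{1,B}^{n,\omega'}\big).$$
We claim that, if $\ell^2/T$ stays bounded and $\ell$ is large,
$$w_L(T)\le\ell^{-d}\Big(C+\sup_{n\text{ typical}}\mathcal W_B(n)\Big). \tag{12}$$

Let $\mathsf P_\alpha$ be the law of the box populations $\mathbf n=(n_B)$ under $\pi_\alpha$. Then $\mathsf P_\alpha(\mathbf n)=\nu_\alpha(\mathbf n)/\nu_\alpha(N)$. Condition on the boxes one at a time. Lemma 2(iii) bounds the factors of $\nu_0(\mathbf n)$ from above and those of $\nu_1(\mathbf n)$ from below, and the powers $|B|^{-1/2}$ cancel. By (9), $E_{\pi_0}(n_B-|B|)^2\le C|B|$, and atypical values contribute less than any power of $1/\ell$ to every moment. Hence
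$$\mathrm K(\mathsf P_0|\mathsf P_1)\le CN\ell^{-d}.$$

Now draw $\mathbf n$ from $\mathsf P_0$, and build $X$ and $Y$ box by box. Given $\mathbf n$ and the earlier boxes of $X$, the conditional law of the next box under $\pi_0$ is a mixture of the measures $\mu_{0,B}^{n_B,\omega}$. The same holds for $\pi_1$, given $\mathbf n$ and the earlier boxes of $Y$. By joint convexity, the value of (2) for these two conditional laws is at most $\mathcal W_B(n_B)$. Draw the next pair of boxes from a nearly minimizing coupling.

The resulting $X$ has law $\pi_0$. By the chain rule, $\mathrm K(\operatorname{law}Y|\pi_1)$ equals $\mathrm K(\mathsf P_0|\mathsf P_1)$ plus the conditional relative entropies of the successive boxes of $Y$. Conditioning also on the earlier boxes of $X$ can only increase these terms. Thus
$$Nw_L\le \mathrm K(\mathsf P_0|\mathsf P_1)+\sum_BE\,\mathcal W_B(n_B).$$
For atypical $n$ we use $\mathcal W_B(n)\le nd\ell^2/T$. This proves (12).

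*Assignment inside a box:* Let $n$ be typical and $X\sim\mu_{0,B}^{n,\omega}$. Let $Y$ have a uniformly bounded density with respect to $\mu_{1,B}^{n,\omega'}$, and let the two be coupled in any way. Write $P_t=e^{t\Delta}$ for the Neumann heat semigroup of $B$. For $f$ of zero mass, put $\|f\|_{-1}^2=\langle f,(-\Delta)^{-1}f\rangle$. Set
$$\sigma=\tilde\eta_Y-\tilde\eta_X,\qquad\tau=\ell^{2\epsilon},\qquad \Omega=\ell^2\ \ (d=1),\qquad\Omega=\ell^2\ln\ell\ \ (d=2).$$
For small fixed $\epsilon>0$, we claim that
$$\big(E\,\mathsf d(X,Y)^2\big)^{1/2}\le(1+o(1))\big(E\|P_\tau\sigma\|_{-1}^2\big)^{1/2}+\big(C\sqrt\epsilon+o(1)\big)\sqrt\Omega . \tag{13}$$

The argument follows [12,20]. For densities $p,p'$ of equal mass, use the flux $\nabla(-\Delta)^{-1}(p'-p)$ along the segment joining them. This gives [21]
$$W_2(p,p')\le\frac{\|p-p'\|_{-1}}{\sqrt{\min(\inf p,\inf p')}},\qquad W_2(p,p')\le\frac{2\|p-p'\|_{-1}}{\sqrt{\inf p'}}. \tag{14}$$
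We have $\mathsf d(X,Y)=W_2(\eta_X,\eta_Y)$. Apply the triangle inequality along
$$\eta_X,\quad P_1\eta_X,\quad P_\tau\eta_X,\quad P_\tau\eta_Y,\quad P_1\eta_Y,\quad \eta_Y .$$
The first and last steps have squared length at most $2dn=o(\Omega)$.

By (6), (9) and (11), both $P_\tau\eta_X$ and $P_\tau\eta_Y$ equal $1+o(1)$ uniformly on $B$, outside an event of superpolynomially small probability. That event is negligible, because $\mathsf d^2\le nd\ell^2$. On its complement, use the first bound of (14) for the middle step and the second bound for the two neighbouring steps.

For each normalized Neumann eigenfunction $e_k$, with eigenvalue $|k|^2>0$, (9) gives $E\tilde\eta(e_k)^2\le C$. Therefore
$$E\|(P_1-P_\tau)\tilde\eta\|_{-1}^2\le C\sum_{k\ne0}\frac{(e^{-|k|^2}-e^{-\tau|k|^2})^2}{|k|^2}\le(C\epsilon+o(1))\,\Omega .$$

It remains to account for the mean densities. By (6),
$$|m-n/|B||\le C\big(\ell^{-1}+e^{-c\operatorname{dist}(x,\partial B)}\big).$$
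If $f$ has zero mean, the integral of $|f|$ over any section parallel to a face is at most $\ell^{-1}\|f\|_1+\|\nabla f\|_1\le C\ell^{d/2}\|\nabla f\|_2$. By duality, $\|m-n/|B|\|_{-1}^2\le C\ell^d=o(\Omega)$. This proves (13).

*Optimal work in one dimension, upper bound:* Fix $M$, and choose $\ell\sim M\sqrt T$ with $L/\ell$ an integer. Let $e_j=\sqrt{2/\ell}\cos(\pi jx/\ell)$. By Lemma 2(ii), under $\mu_{\alpha,B}^{n,\omega}$ the modes $\tilde\eta(e_j)$, $j\geq1$, converge with their moments to independent centred Gaussians of variance $\chi_\alpha$.

Fix $j_0$. Let $a_j$ be the minimizer in (3) at $k=\pi j/M$, and let $\Gamma$ be the centred product Gaussian with standard deviations $a_1,\dots,a_{j_0}$. Truncate and renormalize the density of $\Gamma$ with respect to $N(0,\chi_1I)$. This gives a bounded continuous density $F$. The corresponding law is as close to $\Gamma$ as we wish, both in $W_2$ and in the value of its relative entropy.

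Let $Y$ have the law $\mu_{1,B}^{n,\omega'}$ reweighted by $F$ of its first $j_0$ modes. Couple these modes to those of $X$ optimally, for the quadratic cost with weights $j^{-2}$. Up to the truncation error, the relative entropy of $Y$ and the first $j_0$ terms of $T^{-1}E\|P_\tau\sigma\|_{-1}^2$ sum in the limit to at most $\sum_{j\le j_0}J(\pi j/M)$.

Each mode with $j>j_0$ keeps its Gaussian limit under the reweighting. By dominated convergence these modes contribute at most $CM^2/j_0$, with $C$ independent of $F$. Apply (13), let $\epsilon\to0$, remove the truncation, and let $j_0\to\infty$. Then (12) gives
$$\limsup\sqrt T\,w_L(T)\le\frac1M\Big(C+\sum_{j\ge1}J(\pi j/M)\Big).$$
The right side tends to $A$ as $M\to\infty$.

*Optimal work in two dimensions, upper bound:* Choose $\ell\sim\sqrt T$ with $L/\ell$ an integer, and give $Y$ exactly the law $\mu_{1,B}^{n,\omega'}$. Independent $X$ and $Y$ would produce the coefficient $\chi_0+\chi_1$. To obtain $\kappa^2$ we must align their fluctuations at all scales at once.

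Subdivide $B$ dyadically, down to side of order $\ell^{\epsilon/2}$. Visit the squares from large to small, and at each square $Q$ reveal the populations of its four children. Given the population of $Q$, this amounts to revealing the vector $\theta_Q\in\mathbb R^3$ of the values of $\eta$ on the three normalized Haar functions of $Q$. Let $\mathcal F_Q$ be the information revealed before $Q$, and let $3Q$ be the concentric square of three times the side. For either gas, uniformly over squares with $3Q\subset B$, we claim that
$$E\,W_2^2\big(\operatorname{law}(\theta_Q|\mathcal F_Q),\,N(0,\chi_\alpha I)\big)\to0 . \tag{15}$$

By convexity of $W_2^2$ we may condition on more. We condition on the whole configuration outside $3Q$, on the population of $Q$, and on the populations of the 32 half-size squares in $3Q\setminus Q$. These data determine $\mathcal F_Q$ and the total particle number. The conditional law is therefore the same as under a grand canonical measure in $3Q$ with activity $z'$.

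Apply Lemma 2(i) to the 36 half-size squares of $3Q$. By (6), their grand canonical mean populations are $\varrho(z')|Q|/4+O(|Q|^{1/2})$, and for the four inner squares the error is $o(1)$. By (6) and (9), the actual populations differ from $\varrho(z')|Q|/4$ by $O(|Q|^{1/2})$ in probability. So, with probability arbitrarily close to one, the conditioning values lie where the Gaussian in Lemma 2(i) is bounded below. The conditional law of $\theta_Q$ thus converges weakly, in probability, to $N(0,\chi_\alpha I)$. The fourth moments in (9) upgrade this to (15).

Now take independent standard Gaussian vectors $Z_Q\in\mathbb R^3$. Generate $\theta_Q(X)$ from $\sqrt{\chi_0}Z_Q$ and $\theta_Q(Y)$ from $\sqrt{\chi_1}Z_Q$, each by the optimal coupling with its own conditional law. After the last level, complete each configuration according to its conditional law. Both marginals are then exact. By (15) and (6), the Haar coefficients of $\sigma$ on squares far from $\partial B$ equal $\kappa Z_Q+o(1)$ in mean square.

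We evaluate the cost from
$$\|P_\tau\sigma\|_{-1}^2=2\int_\tau^\infty\!\!\int_B(P_t\sigma(x))^2\,dx\,dt .$$
Suppose $\tau\le t\le\ell^{2-\epsilon}$ and $\operatorname{dist}(x,\partial B)\ge\ell^{1-\epsilon/4}$. The heat kernel $p=p_t(x,\cdot)$ then has $\|p\|_2^2\sim1/(8\pi t)$.

For a large fixed $k$, cut off $p$ at distance $k\sqrt t$ from $x$, and keep only its Haar components with sides between $\sqrt t/k$ and $k\sqrt t$. Boundedly many components remain. Apart from the Gaussian tail, the remainder has $L^2$ norm at most $C\|p\|_2/k$. Its supremum is $O_k(1/t)=o(\|p\|_2)$. Apply (9) to the remainder and let $k\to\infty$. We obtain, uniformly in this range,
$$E(P_t\sigma(x))^2=\frac{\kappa^2+o(1)}{8\pi t}.$$

For all other $x$ and $t\le\ell^2$, (9) gives the bound $C/t$. Times $t\ge\ell^2$ contribute $O(\ell^2)$, by the eigenfunction expansion. Therefore
$$E\|P_\tau\sigma\|_{-1}^2\le\Big(\frac{\kappa^2}{2\pi}+C\epsilon+o(1)\Big)\ell^2\ln\ell .$$
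Insert this in (13) and (12), and let $\epsilon\to0$. The result is $\limsup Tw_L/\ln T\le\kappa^2/4\pi$.

*Constraints on every protocol:* Let $(X,Y)$ minimize (2) for $\pi_0,\pi_1$, with matched points $Y_i=X_i+s_i$. Apply a uniform random translation to the matched pair, which by convexity leaves it minimizing. Write
$$w_L=\frac{D^2}{T}+h,\qquad D^2=\frac1NE\sum_i|s_i|^2,\qquad h=\frac1N\mathrm K(\operatorname{law}Y|\pi_1).$$
Let $B$ be a cube of side $\ell\to\infty$, with $\ell=O(\sqrt T)$. A subscript $B$ denotes restriction to $B$. We localize each term of the work.

For the entropy we have
$$\mathrm K(\operatorname{law}Y_B|\nu_{1,B})\le(1+o(1))\ell^dh+o(1),\qquad \mathrm K(\operatorname{law}X_B|\nu_{0,B})\to0 . \tag{16}$$
To see this, place $\mathcal N\sim N/\ell^d$ translates of $B$ at mutual distances at least $\sqrt\ell$. Under $\nu_1$, the joint density of the configurations in these boxes is a product of single-box weights times $\Xi[\zeta]/\Xi[z]$. Here $\zeta$ vanishes in the boxes and is lowered near them by the particles inside.

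Expand the logarithm of this ratio by (5), and do the same for each single-box marginal. Only clusters that come within $r_0$ of two boxes fail to cancel. Hence, for all configurations, the logarithm of the joint density differs from that of the product of the marginals by at most $C\mathcal N\ell^de^{-c\sqrt\ell}$. Relative entropy with respect to a product measure is superadditive, so
$$\mathcal N\,\mathrm K(\operatorname{law}Y_B|\nu_{1,B})\le\mathrm K(\operatorname{law}Y|\nu_1)+o(\mathcal N)\le Nh+C\ln N+o(\mathcal N).$$
Since $L\ge T$, we have $\ln N=o(\mathcal N)$. The same argument with $h=0$ applies to $X$. This proves (16).

For the transport, let $f$ be any random smooth function supported in $B$, with $\|\nabla^2f\|_\infty\le\beta$ for a deterministic $\beta$. Then
$$E\big[\,2(\eta_Y-\eta_X)(f)-\eta_X(|\nabla f|^2)\,\big]\le(1+\beta)\,\ell^dD^2 . \tag{17}$$
Indeed, Taylor's formula gives
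$$2[f(Y_i)-f(X_i)]-|\nabla f(X_i)|^2\le|s_i|^2\Big(1_B(X_i)+2\beta\int_0^1(1-t)1_B(X_i+ts_i)\,dt\Big).$$
Sum over $i$ and use translation invariance.

*Optimal work in one dimension, lower bound:* Take $\ell=M\sqrt T$ and $B=[0,\ell]$. Choose orthonormal $\phi_1,\dots,\phi_{j_0}\in C_c^\infty(0,1)$ with $\int\phi_i'\phi_j'=\lambda_j\delta_{ij}$. By approximating the sine basis and diagonalizing, we can make each $\lambda_j$ as close to $(\pi j)^2$ as we wish. Put
$$x_j=\ell^{-1/2}(\eta_X-1)\big(\phi_j(\cdot/\ell)\big),\qquad y_j=\ell^{-1/2}(\eta_Y-1)\big(\phi_j(\cdot/\ell)\big).$$
The upper bound shows that $\ell h$ is bounded. By (16), the laws of $(x,y)$ are therefore tight. Pass to a convergent subsequence, and denote the limit by $(\bar x,\bar y)$. Then $\bar x\sim N(0,\chi_0I)$, and lower semicontinuity of relative entropy gives
$$\liminf\ell h\ge\mathrm K\big(\operatorname{law}\bar y\,|\,N(0,\chi_1I)\big)\ge\sum_j\frac12\Big(\frac{a_j^2}{\chi_1}-1-\ln\frac{a_j^2}{\chi_1}\Big),\qquad a_j^2=E\bar y_j^2 .$$
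The last step uses that a centred Gaussian maximizes entropy at a given second moment.

Apply (17) to $f=\ell^{3/2}\sum_jt_j\phi_j(\cdot/\ell)$, where the $t_j$ are bounded continuous functions of $(x,y)$. Here $\beta=O(\ell^{-1/2})$. By (9), the left side of (17) equals
$$\ell^2\Big(E\sum_j\big[2t_j(y_j-x_j)-\lambda_jt_j^2\big]+o(1)\Big).$$
Take for $t_j$ a truncation of $(y_j-x_j)/\lambda_j$, pass to the limit, and remove the truncation. This gives
$$\liminf\frac{\ell D^2}{T}\ge\sum_j\frac{M^2}{\lambda_j}E(\bar y_j-\bar x_j)^2\ge\sum_j\frac{M^2}{\lambda_j}(a_j-\sqrt{\chi_0})^2 .$$
Adding the two bounds, we find
$$\liminf\sqrt T\,w_L\ge\frac1M\sum_{j\le j_0}J(\sqrt{\lambda_j}/M).$$
Let $\lambda_j\to(\pi j)^2$, then $j_0\to\infty$, then $M\to\infty$. The limit is $A$.

*Optimal work in two dimensions, lower bound:* Take $\ell=T^{1/2-\epsilon}$ and $B=[0,\ell]^2$. The upper bound gives $\ell^2h\to0$. By (16) and Pinsker's inequality, there are $X'\sim\nu_0$ and $Y'\sim\nu_1$ that agree in $B$ with $X$ and $Y$, with probability tending to one. Nothing is assumed about their joint law.

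Let $\psi=\psi_0(\cdot/\ell)$, with $\psi_0\in C_c^\infty((0,1)^2)$ and $0\le\psi_0\le1$. With $p_t$ now the heat kernel of the plane, put
$$r=\ell^\epsilon,\qquad R=\ell^{1-\epsilon},\qquad G=\int_{r^2}^{R^2}p_t\,dt .$$
Then $0\le|k|^2\hat G(k)\le1$ and $G(0)=(1-2\epsilon)^2\ln T/4\pi$. Define
$$\sigma_0=\psi(\eta_{X'}-1),\qquad\sigma_1=\psi(\eta_{Y'}-1),\qquad\sigma=\sigma_1-\sigma_0,\qquad \mathcal E(\sigma)=\langle\sigma,G*\sigma\rangle .$$
Since $|\nabla G|\le C/r$, the covariance estimates (6) give $E\mathcal E(\sigma_\alpha)=(\chi_\alpha+o(1))G(0)\int\psi^2$. The form $\mathcal E$ is nonnegative, so the triangle inequality yields
$$E\mathcal E(\sigma)\ge(\kappa^2-o(1))\,G(0)\int\psi^2 . \tag{18}$$
By (9), each Fourier coefficient satisfies $E|\hat\sigma(k)|^4\le C\ell^4$. Hence $E\mathcal E(\sigma)^2\le C\ell^4G(0)^2$. It follows that (18) remains valid if we discard any event whose probability tends to zero.

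The norms $\|\nabla^jG\|_2+\|\nabla^jG\|_\infty$ are $O(R)$ for $j=0$, $O(\sqrt{\ln\ell})$ for $j=1$, and $O(1/r)$ for $j=2,3$. Let $\gamma=\epsilon/10$. By (9) and (11), with probability tending to one we have on $B$
$$|G*\sigma|\le\ell^\gamma R,\qquad|\nabla G*\sigma|\le\ell^\gamma,\qquad|\nabla^2G*\sigma|\le\ell^\gamma/r .$$
Set $f=\psi\,(G*\sigma)$ when these bounds hold and $X',Y'$ agree with $X,Y$ in $B$. Otherwise set $f=0$. Then $\|\nabla^2f\|_\infty\le C\ell^\gamma/r\to0$. On the good event,
$$(\eta_Y-\eta_X)(f)=\mathcal E(\sigma),\qquad\|\nabla f\|_2\le\mathcal E(\sigma)^{1/2}+C\ell^\gamma R=\mathcal E(\sigma)^{1/2}+o(\ell).$$

To compare $\eta_X(|\nabla f|^2)$ with $\|\nabla f\|_2^2$, split $B$ into squares $q$ of side about $\sqrt r$. The function $|\nabla f|^2$ is at most $C\ell^{2\gamma}$, and it oscillates by at most $C\ell^{2\gamma}/\sqrt r$ on each square. By (9), $E\sum_q|n_q-|q||\le C\ell^2/\sqrt r$. The mean error is therefore at most $C\ell^{2+2\gamma}/\sqrt r=o(\ell^2)$.

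Now (17) and (18) give
$$\liminf\frac{D^2}{\ln T}\ge(1-2\epsilon)^2\,\frac{\kappa^2}{4\pi}\int\psi_0^2 . \tag{19}$$
Let $\psi_0\uparrow1$ and $\epsilon\to0$. This completes the proof of (4).

*Three and more dimensions:* Take $X\sim\pi_0$ and $Y\sim\pi_1$ independent, and transport both to the uniform density. The bounds (9) and (14), now on the torus, give
$$E\,\mathsf d(X,Y)^2\le CN+C\sum_{k\neq0}e^{-2|k|^2}|k|^{-2}\le CN .$$
Hence $Tw_L\le C$.

Suppose that $Tw_L\to0$ along some sequence with $L\geq T\to\infty$. Then $D\to0$ and $Th\to0$. By (16) with $\ell=T^{1/d}$, the laws of $X$ and $Y$ in any fixed region approach those of $\nu_0$ and $\nu_1$ in total variation. For fixed $\varphi\in C_c^\infty$, translation invariance gives $E|(\eta_Y-\eta_X)(\varphi)|\le C_\varphi D\to0$.

The two equilibrium laws of $\eta(\varphi)$ thus have the same weak limits. By (9) they also have the same limiting variance. Dilating $\varphi$ and using (6) gives $\chi_0=\chi_1$, a contradiction. The Theorem is proved. ∎

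*Optimal dissipation with given final accuracy:* We now prove the Corollary. Let $D_S^2$ and $h_S$ belong to the minimizer for duration $S$. This pair is admissible for every other duration $S'$, so
$$S'w_L(S')\le D_S^2+S'h_S,\qquad\text{with equality at }S'=S.$$
For $d=1$, take $S'=(1\pm\epsilon)S$, use (4), and let $\epsilon\to0$. This gives $h_S\sim A/(2\sqrt S)$ and $D_S^2\sim A\sqrt S/2$. For $d=2$, (19) and (4) give $D_S^2\sim Sw_L(S)$. This proves (a).

Any protocol admitted in (b) satisfies $T\Sigma/N\ge Sw_L(S)-S\delta$ for every $S$. The choices $S=A^2/(4\delta^2)$ for $d=1$ and $S=1/\delta$ for $d=2$ give the lower bounds.

Conversely, take $S=(1+\epsilon)A^2/(4\delta^2)$ for $d=1$, or $S=\delta^{-1}\ln^2\delta$ for $d=2$. For small $\delta$, the minimizer for duration $S$ has $h_S<\delta$. After an arbitrarily small mollification, its final state can be reached in time $T$ with $\Sigma/N$ as close to $D_S^2/T$ as we wish. Letting $\epsilon\to0$ gives the matching upper bounds. ∎

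In summary, for dilute repulsive Brownian gases in one and two dimensions, a change of compressibility cannot be carried out with dissipation of order $1/T$ per particle, whatever the control. The laws that replace $1/T$ depend on the interactions only through the two compressibilities. In one dimension, half of the optimal dissipation takes place after the final jump of the potential, however slow the protocol. Diluteness was used only through the convergence of the Mayer series, and we expect (4) to hold more widely in one-phase fluids, but have not proved this. The protocols that attain the bounds use many-body potentials. Whether a suitably timed ramp of the pair potential attains the two-dimensional bound remains open.
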